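# Minimax and Gap-Uniform Regret Bounds for BESA

Claude

*Autonomous unpublished manuscript*

**Abstract.** BESA is a bandit algorithm that compares two arms after sub-sampling the longer of their histories. The regret bounds published for it and for its successors contain an unspecified problem-dependent term, so they give no worst-case guarantee. We remove this term when the best arm stochastically dominates the others. On two arms with $p$-th central moments at most $\sigma^p$, $1\le p\le2$, unmodified BESA has regret at most $\Delta+C\sigma T^{1/p}$, which is the minimax rate. In every exponential family on $[0,1]$ its regret is at most $C\log(e+T\Delta^2)/\Delta$. Its leader-based extension to $K$ arms with rewards in $[0,1]$ has regret at most $C\sqrt{KT\log K}$. The constant $C$ is universal, the bounds hold at every horizon, and no forced exploration is used.

**Keywords:** Multi-armed Bandits, Sub-sampling, Minimax Regret.

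## 1 Introduction

In a stochastic bandit problem a learner repeatedly pulls one of $K\ge2$ arms. Arm $a$ returns independent rewards from an unknown distribution $\nu_a$ with mean $\mu_a$. Let $\star$ be an arm of largest mean and let $\Delta_a=\mu_\star-\mu_a$. The regret of the pulls $a_1,\dots,a_T$ is

$$\mathfrak R_T=\mathbb E\sum_{t=1}^T\Delta_{a_t}.$$

One may study its growth on a fixed problem, or ask for a bound that holds uniformly over problems at a given horizon. We address the second question for sub-sampling algorithms.

**Previous Work.** Baransi, Maillard and Mannor [4] introduced BESA. Their main theorem concerns two arms in $[0,1]$ with gap $\Delta$. Under a condition on a "balance function", it states that

$$\mathfrak R_T\le \frac{11\log T}{\Delta}+C_{\nu_a,\nu_\star}+O(1).\tag{1}$$

Chan [8] organized sub-sample comparisons around a leader and, with forced exploration, attained the Lai–Robbins bound [16] in exponential families. Baudry, Kaufmann and Maillard [5] proved asymptotic optimality for random-block sub-sampling. They also defined WR-SDA, a $K$-arm algorithm that equals BESA when $K=2$, and left its analysis open. Baudry, Russac and Cappé [6] treated last-block sub-sampling. All these bounds have a remainder whose dependence on the problem is not controlled. We know of no gap-free bound for any of these algorithms.

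The minimax rate for bounded rewards is $\sqrt{KT}$ [2, 3]. In exponential families it is attained by algorithms that are told the family [15, 17]. Thompson sampling with Gaussian priors attains $\sqrt{KT\log K}$ [1]. Under a $p$-th moment bound the minimax rate in $T$ is $T^{1/p}$ [7], and without further assumptions it cannot be attained when the moment parameters are unknown [10]. Purpose-built algorithms adapt to these parameters under a sign condition on the tails [10, 14] or under symmetry [18]. See [9, 11] for recent work on such adaptation.

**Contribution.** We assume that the best arm stochastically dominates the others, and we prove three kinds of bound.

- In every exponential family on $[0,1]$, we replace the whole right side of (1) by $C\log(e+T\Delta^2)/\Delta$. Under dominance alone, the logarithm is cubed.
- For $K$ bounded arms, we prove analogous gap-dependent bounds and the worst-case bound $C\sqrt{KT\log K}$.
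- For two arms, we drop boundedness and show that BESA is minimax optimal for all moment orders $p\in[1,2]$ and all scales at once.

Some change of hypothesis is necessary, since Section 3.2 shows that the balance condition of [4] does not by itself imply (1). Our main tool is a distribution-free maximal inequality for the rank of a random walk (Lemma 1).

**Setup and Notations.** Write $\nu\preceq\nu'$ if $\nu((-\infty,x])\ge\nu'((-\infty,x])$ for all $x$. A problem is *ordered* if $\nu_a\preceq\nu_\star$ for every $a$. The sub-optimal arms need not be comparable with each other. The arms *belong to an exponential family* if $\nu_a(dx)\propto e^{\theta_ax}\nu_0(dx)$ for some measure $\nu_0$. Such arms are totally ordered by $\preceq$.

All rewards are drawn in advance. Those of $\star$ are $X=(X_1,X_2,\dots)$, with partial sums $S_j$. The current number of rewards of arm $a$ is $N_a$. We put $\lambda=\log(eK)$ and $x\wedge y=\min(x,y)$. The letters $C,c$ denote positive universal constants that may change from line to line. Sums over $n$ run over $n=1,2,4,8,\dots$

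## 2 The Algorithm

**Algorithm 1 (a duel between $a$ and $\ell$, where $N_a\le N_\ell$ [4]).**

1. Draw $N_a$ of the rewards of $\ell$ uniformly without replacement.
2. Compare their average with the empirical mean of $a$. The arm with the larger value wins.

**Algorithm 2 (WR-SDA [5]).** Round 1 pulls every arm once. Each later round proceeds as follows.

1. The *leader* $\ell$ is an arm of largest empirical mean among the most pulled arms.
2. Every other arm, called a *challenger*, duels $\ell$ with a fresh sub-sample.
3. The winning challengers are pulled. If there are none, $\ell$ is pulled.

A tied duel goes to the challenger with probability at least $1/2$ if $N_a<N_\ell$, and to the leader if $N_a=N_\ell$. For $K=2$, Algorithm 2 is BESA, and this convention covers both tie rules used in [4].

A challenger with $N_a=N_\ell$ never wins. Hence *the largest count increases only when the leader is pulled*.

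## 3 Three Scenarios

### 3.1 Ordered Arms

Exponential families, location families with arbitrary noise, and scale families of positive variables are ordered. The order survives when a common non-decreasing map is applied to the rewards. In particular, the Bernoulli, truncated exponential and truncated Poisson problems of [4] (Scenarios 1–6 there) are all ordered.

### 3.2 Balanced but Unordered Arms

Let $\nu_\star$ be Bernoulli$(3/4)$ and let $\nu_a=\varepsilon\delta_0+(1-\varepsilon)\delta_{1/2}$, with $0<\varepsilon<1/8$. The balance function of [4] is $\alpha_{1/2}(M,1)=\frac14(1-\varepsilon/2)^M$. It decays geometrically, which is the hypothesis given for (1).

Let $j=\lceil\log(2T)/\log(1/(2\varepsilon))\rceil$. Consider the event that $X_1=\dots=X_j=0$ and that the running frequency of zeros in arm $a$ never exceeds $2\varepsilon$. By the maximal inequality for reversed martingales, it has probability at least $4^{-j}/2$.

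On this event, when $N_\star=j$, arm $\star$ can win only against a sub-sample of $j$ zeros. This has probability at most $(2\varepsilon)^j\le1/(2T)$ in each duel. Therefore $\mathfrak R_T\ge4^{-j}(T-j)/16$. This is of order $T^{1-\gamma}$ with $\gamma=\log4/\log(1/(2\varepsilon))<1$, so (1) fails on this problem.

### 3.3 A Hard Ordered Problem

Ordering does not lower the minimax rate, as a two-point construction in the style of [7] shows. Take any algorithm for two arms, $T\ge2$ and $p\in[1,2]$. When all rewards are zero, one of the arms has a pull count $N$ with $\mathbb E_0N\le T/2$.

Now let that arm pay $b=\sigma(T/2)^{1/p}$ with probability $1/T$, and zero otherwise. The new problem is ordered, and its $p$-th central moments are at most $\sigma^p$. Keeping only the runs in which $b$ is never observed, and applying Jensen's inequality, we get

$$\mathfrak R_T\ge\frac bT\,\mathbb E_0\big[(T-N)(1-1/T)^N\big]\ge\frac b4\ge\frac{\sigma T^{1/p}}8.\tag{2}$$

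## 4 Intuition

Suppose that $\star$ has $j$ rewards and faces a leader with a very long history. Its chance of winning is roughly the rank $G_j(S_j)$, where $G_j$ is the distribution function of a sum of $j$ rewards of the leader. In an ordered problem this rank is stochastically at least a uniform variable. So the probability of waiting $y$ duels for a win is at most of order $1/y$, whatever the distributions.

When the gap is small, $\star$ must pass through about $\Delta^{-2}$ sample sizes before concentration helps, and a union bound over these sizes is too costly. We show that the sizes in $[n,2n)$ cost only as much as $\log y$ separate sizes.

The analyses in [4, 5] also need many of the sub-samples actually drawn to be disjoint. We only need the leader's history to *contain* enough disjoint blocks with low sums. Exchangeability then bounds the winning probability in every duel.

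## 5 Regret Upper-Bounds

We first extend the rank from one sample size to a set of sizes.

**Definition 1.** Let $(S'_j)$ be a random walk with step distribution $\nu'$, independent of $X$, and let $G_j$ be the distribution function of $S'_j$. The *rank function*, and the *path rank* of a finite set $J$ of sizes, are

$$\beta_j(u)=\mathbb P\big(G_j(S_j)\le u\big),\qquad \pi_J(\nu')=\mathbb P\big(S'_j\le S_j\text{ for all }j\in J\,\big|\,X\big).$$

If $\nu'\preceq\nu_\star$, then $\beta_j(u)\le\mathbb P(G_j(S_j')\le u)\le u$. By monotone coupling, $\pi_J(\nu')$ is non-increasing in $\nu'$ for the order $\preceq$.

**Theorem 1.** *Run Algorithm 2 on an ordered problem with $K\ge2$ arms and rewards in $[0,1]$. Let $T\ge1$ and $L_a=\log(eK+T\Delta_a^2)$. Then:*

1. $\mathfrak R_T\le C\sqrt{KT\log K}$.
2. $\mathfrak R_T\le C\log K\sum_{a:\Delta_a>0}L_a^3/\Delta_a$.
3. *If the arms belong to an exponential family, then* $\mathfrak R_T\le C\log K\sum_{a:\Delta_a>0}L_a/\Delta_a$.

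*In particular, BESA satisfies $\mathfrak R_T\le C\log(e+T\Delta^2)/\Delta$ on any two distinct arms from an exponential family on $[0,1]$.*

**Theorem 2.** *Run BESA on an ordered two-arm problem with real rewards and gap $\Delta$. Let $p\in[1,2]$ and $\sigma>0$ be such that both arms have $p$-th absolute central moment at most $\sigma^p$. Then for every $T\ge1$,*

$$\mathfrak R_T\le\Delta+C\sigma T^{1/p}.$$

*Remark 1.* The term $\Delta$ is the cost of the initial pull. By (2), the other term is optimal up to a universal factor, even among algorithms that know $p$, $\sigma$ and $T$.

*Remark 2.* A reward $x\in[0,1]$ can be replaced by a Bernoulli$(x)$ draw, as in [1, 5]. With this preprocessing, parts 1 and 3 of Theorem 1 hold for every problem on $[0,1]$, ordered or not.

The proofs are in the appendix. We first convert bounds on path ranks into bounds on the number of duels that $\star$ needs to double its count. We then charge the sub-optimal pulls to these duels and to ordinary large deviations. The bound on path ranks is the following lemma, which needs no moment assumption.

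**Lemma 1 (Rank of a path).** *Let $\nu'\preceq\nu_\star$ and $J=\{j,\dots,j+h\}$, with $j\ge1$ and $h\ge0$. Let $k\ge1$ be an integer with $kh\le j$. Then for all $u\ge0$,*

$$\mathbb P\big(\pi_J(\nu')\le u\big)\le16\,\beta_j(2u)+2e^{-k/32}.$$

## 6 Discussion and Conclusion

On two ordered arms, BESA attains the minimax rate without knowing the horizon, the scale or the tail index. In bounded exponential families its logarithmic bound needs no problem-dependent remainder.

Our constants are large, and we do not recover the sharp asymptotic constant that [5, 6, 8] obtain for other samplers. For $K$ arms, the worst-case bound is within a factor $\sqrt{\log K}$ of the minimax rate. We have not shown that this factor is necessary for Algorithm 2, nor that the extra logarithmic factors in parts 2 and 3 of Theorem 1 are. We make no claim about the knock-out tournament proposed in [4].

## Appendix

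We use three standard facts.

**(F1)** [12] The expectation of a convex function of a sample sum is no larger without replacement than with replacement. An average of $j$ values in $[0,1]$, drawn in either way, deviates from its mean by $x$ or more in a given direction with probability at most $e^{-2jx^2}$.

**(F2)** (Doob) A non-negative reversed submartingale satisfies $\mathbb P(\sup_{m\ge j}W_m\ge x)\le\mathbb EW_j/x$. Running means of i.i.d. variables form a reversed martingale. So for them the bound in (F1) also covers a deviation at *some* sample size $m\ge j$.

**(F3)** If $M_i$ are the partial sums of centred i.i.d. variables $\xi_i$ and $1\le p\le2$, then $\mathbb E\max_{i\le j}|M_i|^p\le8j\,\mathbb E|\xi_1|^p$. This follows from symmetrization, Lévy's inequality, and the bound $\mathbb E|\sum\pm x_i|^p\le(\sum x_i^2)^{p/2}\le\sum|x_i|^p$ for random signs.

### A Ranks

**Proof of Lemma 1.** Let $m_i$ be a median of $S_i$, with $m_0=0$. Choose $b$ with $\mathbb P(S_h>b)\le1/4\le\mathbb P(S_h\ge b)$.

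We use Lévy's first-passage argument. At the first $i\le h$ with $S_i+m_{h-i}>b$, the remaining increment $S_h-S_i$ is at least $m_{h-i}$ with probability at least $1/2$. Hence

$$\mathbb P(S_i+m_{h-i}\le b\text{ for all }0\le i\le h)\ge1-2\,\mathbb P(S_h>b)\ge1/2.$$

The same bound holds for $S'$, because $\nu'\preceq\nu_\star$.

Put $W=\min_{0\le i\le h}(S_{j+i}+m_{h-i})-b$. If $S'_j\le W$ and $S'_{j+i}-S'_j\le b-m_{h-i}$ for all $0\le i\le h$, then $S'\le S$ on $J$. Thus $\pi_J(\nu')\ge G_j(W)/2$.

The set $D=\{s:G_j(s)\le2u\}$ is closed downwards. At the first $i$ with $S_{j+i}+m_{h-i}-b\in D$, the increment $S_{j+h}-S_{j+i}$ is at most $m_{h-i}$ with probability at least $1/2$. Therefore

$$\mathbb P(\pi_J(\nu')\le u)\le\mathbb P(W\in D)\le2\,\mathbb P(E),\qquad E=\{S_{j+h}-b\in D\}.$$

Take $k$ disjoint blocks of length $h$ among the first $j+h$ rewards, with sums $B_1,\dots,B_k$. Let $V$ be the number of $l$ with $B_l\ge b$. On $E\cap\{B_l\ge b\}$ we have $S_{j+h}-B_l\in D$, and $S_{j+h}-B_l$ is distributed as $S_j$. So $\mathbb E[V\mathbf 1_E]\le k\beta_j(2u)$. By (F1), $\mathbb P(V\le k/8)\le e^{-k/32}$. Hence $\mathbb P(E)\le8\beta_j(2u)+e^{-k/32}$. ∎

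In an exponential family, the bound $\beta_j(u)\le u$ can be improved.

**Lemma 2.** *Let $\nu'$ be supported in $[0,1]$, let $\nu_\star(dx)\propto e^{\theta_\star x}\nu'(dx)$ with $\theta_\star>0$, and let $\Delta'>0$ be the difference of their means. For integers $1\le k\le j$ and for $u\le2^{-k}$,*

$$\beta_j(u)\le u\exp\big(-\Delta'\sqrt{jk}/3\big).$$

*Proof.* Let $\mathbb P_\theta$ make the $X_i$ i.i.d. with law proportional to $e^{\theta x}\nu'(dx)$. Denote the mean and variance of this law by $\mu_\theta$ and $v_\theta=d\mu_\theta/d\theta$. Put $D=\{s:G_j(s)\le u\}$ and $f(\theta)=\mathbb P_\theta(S_j\in D)$. Then $f(0)\le u$ and $f(\theta_\star)=\beta_j(u)$. We may assume $f>0$. We have

$$(\log f)'(\theta)=\mathbb E_\theta[S_j\mid S_j\in D]-j\mu_\theta\le0,$$

so $f\le2^{-k}$ on $[0,\theta_\star]$.

Fix $\theta$ in this interval. Let $h=\lfloor j/k\rfloor$, and let $Z_1,\dots,Z_k$ be the centred sums of $k$ disjoint blocks of length $h$ among the first $j$ rewards. Then $\mathbb E_\theta Z_l^2=hv_\theta$. Since $v_\theta\le1/4$,

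$$\mathbb E_\theta Z_l^4\le hv_\theta+3h(h-1)v_\theta^2\le h^2v_\theta.$$

Hölder's inequality gives $\mathbb E_\theta|Z_l|\ge(\mathbb E_\theta Z_l^2)^{3/2}(\mathbb E_\theta Z_l^4)^{-1/2}\ge v_\theta\sqrt h$.

Let $A_l$ be the event that $Z_l$ lies below a median $m$, with ties randomized independently so that $\mathbb P_\theta(A_l)=1/2$. Then

$$\mathbb E_\theta[Z_l\mid A_l]=-\mathbb E_\theta|Z_l-m|\le-\tfrac12\mathbb E_\theta|Z_l|.$$

The event $A=\bigcap_lA_l$ has probability $2^{-k}\ge f(\theta)$. With $d=\sup D$,

$$\mathbb E_\theta[S_j\mid S_j\in D]=d-\frac{\mathbb E_\theta(d-S_j)_+}{f(\theta)}\le\mathbb E_\theta[S_j\mid A]\le j\mu_\theta-\tfrac12kv_\theta\sqrt h.$$

Integrating over $\theta$ gives $f(\theta_\star)\le u\exp(-\Delta'k\sqrt h/2)$. Finally, $h\ge j/(2k)$. ∎

### B Doubling the Count of the Optimal Arm

Fix a non-empty set $\mathcal R$ of sub-optimal arms and put $\pi_J=\min_{a\in\mathcal R}\pi_J(\nu_a)$. Consider the duels between $\star$ and an arm of $\mathcal R$ in which $N_\star\in[n,2n)$. Let $\rho_n$ be the largest number of these duels that can be selected so that, in the $i$-th selected duel, the opponent has at least $i$ rewards. For $y\ge1$ define

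$$\Psi_n(y)=\mathbb P(\rho_n\ge3\lambda ny).$$

Integrating the tail gives

$$\mathbb E[\rho_n\wedge T]\le3\lambda n\Big(1+\int_1^{\max(1,T/n)}\Psi_n(y)\,dy\Big).\tag{3}$$

**Lemma 3.** *For any partition of the integers of $[n,2n)$ into sets $J$,*

$$\Psi_n(y)\le9\sum_J\mathbb E\,e^{-y\pi_J/16}.$$

*Proof.* Let $x=\lambda y$. Call a duel of $\star$ a *$J$-duel* if $N_\star\in J$ and the opponent is in $\mathcal R$ with at least $2nx$ rewards. In such a duel $\star$ is the challenger and has strictly fewer rewards.

If $\rho_n\ge3nx$, then at least $nx$ selected duels have an opponent with at least $2nx$ rewards. So some $J$ has at least $x|J|$ $J$-duels. We bound the probability of this for one $J$, conditionally on $X$, and write $\pi=\pi_J$.

Fix $a\in\mathcal R$. As in Hoeffding's treatment of U-statistics [12], cut the beginning of its reward sequence into $r=\lfloor x\rfloor$ blocks of length $2n$. Call a block *low* if, for all $j\in J$, its first $j$ entries sum to at most $S_j$. Blocks are low independently, each with probability at least $\pi$. By Chernoff's bound, the event $B$ that fewer than $r\pi/2$ blocks are low has probability at most $e^{-r\pi/8}\le e^{-x\pi/16}$.

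For $m\ge2nx$, let $\mathcal E_m$ be the $\sigma$-field generated by $X$, the multiset of the first $m$ rewards of $a$, and the later rewards of $a$. These $\sigma$-fields decrease in $m$. Let $q_a(j,m)$ be the fraction of $j$-subsets of the first $m$ rewards whose sum is at most $S_j$. Given $\mathcal E_m$, the first $j$ entries of each block form a uniform $j$-subset. Hence, for all $j\in J$,

$$q_a(j,m)\ge\mathbb E\Big[\frac{\#\{\text{low blocks}\}}r\,\Big|\,\mathcal E_m\Big]\ge\frac\pi2\big(1-\mathbb P(B\mid\mathcal E_m)\big).$$

Apply (F2) to $\mathbb P(B\mid\mathcal E_m)$ and take a union bound over $a$. Outside an event of probability at most $2Ke^{-x\pi/16}$, we get $q_a(j,m)\ge\pi/4$ for all $a\in\mathcal R$, $j\in J$ and $m\ge2nx$.

This exceptional event depends only on the rewards. Condition on all rewards, outside it. Given the past, $\star$ wins each $J$-duel with probability at least $\pi/8$. It can win at most $|J|$ of them, since each win increases $N_\star$. Each $J$-duel multiplies $e^{-\#\text{wins}}$ in conditional expectation by at most $1-(1-e^{-1})\pi/8\le e^{-\pi/16}$. So the probability of at least $x|J|$ such duels is at most

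$$1\wedge e^{|J|(1-x\pi/16)}\le e^{1-y\pi/16}.$$

Finally, $1\wedge2Ke^{-\lambda z}\le2e^{1-z}$ for all $z\ge0$, as one checks separately for $z\le1$ and $z>1$. Take $z=y\pi/16$ and use $3e\le9$. ∎

We shall combine Lemma 3 with the identity

$$\mathbb E\,e^{-y\pi_J/16}=\int_0^\infty\frac y{16}e^{-yu/16}\,\mathbb P(\pi_J\le u)\,du.\tag{4}$$

**Lemma 4.** *Let $\kappa=n\wedge\log(ey)$. In an ordered problem,*

$$\Psi_n(y)\le C\kappa/y.\tag{5}$$

*If the arms belong to an exponential family on $[0,1]$ and all gaps in $\mathcal R$ are at least $\Delta$, then*

$$\Psi_n(y)\le C\frac\kappa y\,e^{-c\Delta\sqrt{n\kappa}}+\frac C{y^2}.\tag{6}$$

*Proof.* Let $k=\lceil96\log(ey)\rceil$. Partition $[n,2n)$ into at most $n\wedge k\le97\kappa$ intervals $J=\{j,\dots,j+h\}$ with $h\le n/k$. Suppose that $\nu_a\preceq\nu'\preceq\nu_\star$ for all $a\in\mathcal R$. Then $\pi_J\ge\pi_J(\nu')$, and Lemma 1 gives

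$$\mathbb P(\pi_J\le u)\le16\beta_j(2u)+2y^{-3}.$$

For (5), take $\nu'=\nu_\star$, use $\beta_j(2u)\le2u$ in (4), and apply Lemma 3.

For (6) we may assume $y\ge4$. Take for $\nu'$ the distribution of the best arm in $\mathcal R$, and let $k'=n\wedge\lfloor\frac12\log_2y\rfloor\ge c\kappa$. For $u\le y^{-1/2}/2$, Lemma 2 gives $\beta_j(2u)\le2u\,e^{-\Delta\sqrt{nk'}/3}$. Larger values of $u$ contribute at most $e^{-\sqrt y/32}$ to (4). Since $\kappa(y^{-3}+e^{-\sqrt y/32})\le Cy^{-2}$, Lemma 3 yields (6). ∎

### C Proof of Theorem 1

The first $T$ pulls occur within the first $T$ rounds, and we consider only these rounds. Fix $0<\delta\le\max_a\Delta_a$ and put

$$L=\log(eK+T\delta^2),\qquad\bar n=\lceil256L/\delta^2\rceil,$$

$$\mathcal R=\{a:\Delta_a\ge\delta/2\},\qquad\mathcal B=\{a:\Delta_a\ge3\delta/4\}.$$

**Step 1: accurate rounds.** Call a round *accurate* if both of the following hold.

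- Every arm with at least $\bar n$ rewards has empirical mean within $\delta/16$ of its mean.
- Every sub-sample of size at least $\bar n$ drawn in the round has average within $\delta/16$ of the leader's empirical mean.

By (F1) and (F2), a given round is inaccurate with probability at most $4Ke^{-2L}$. So the number $Q$ of inaccurate rounds satisfies $\mathbb EQ\le4/\delta^2$. In an accurate round with leader $\ell$:

- **(a)** If an arm $a$ with $N_a\ge\bar n$ is pulled, then $\Delta_\ell\ge\Delta_a-\delta/4$.
- **(b)** If $N_\star\ge\bar n$ and $\ell\in\mathcal R$, then $\star$ is pulled and $\ell$ is not.

**Step 2: a pathwise bound.** Let $M=\max(\bar n,\max_{a\in\mathcal B}N_a)$. It grows by at most one per round. If it grows in an accurate round, then $\ell\in\mathcal R$ by (a), and the round starts with $N_\ell\ge M$.

Let $\tau_n$ count the accurate rounds that start with $N_\star\in[n,2n)$ and in which $M$ grows. In the $i$-th of them, $\star$ duels a leader in $\mathcal R$ that has at least $i$ rewards. Hence $\tau_n\le\rho_n\wedge T$.

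The *first phase* consists of the rounds that start with $N_\star<\bar n$, and the *second phase* of the remaining ones. The value $M_0$ of $M$ at the end of the first phase satisfies

$$M_0\le\bar n+Q+\sum_{n<\bar n}\tau_n.$$

In the second phase, the difference $M-N_\star$ starts at no more than $M_0-1$ and evolves as follows.

- In an inaccurate round it grows by at most one.
- In an accurate round it does not grow, because if $M$ grows then $\star$ is pulled, by (b).
- In an accurate round with $\ell\in\mathcal B$, it is non-negative at the start and drops by one. Indeed, $\star$ is pulled, while $M=N_\ell$ is the largest count and stays fixed because $\ell$ is not pulled.

So there are at most $M_0+Q$ rounds of the last kind.

Let $\Delta_a\ge\delta$. Arm $a$ ends the first phase with at most $M_0$ rewards. By (a), any later pull made when it has at least $M_0$ rewards falls in an inaccurate round or in a round of the last kind. Its final count therefore satisfies

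$$N_a\le2M_0+2Q\le2\bar n+4Q+2\sum_{n<\bar n}\tau_n.\tag{7}$$

**Step 3: parts 2 and 3.** Take $\delta=\Delta_a$, so that $L=L_a$. By (3) and (5), $\mathbb E\tau_n\le C\lambda n\log^2(e+T/n)$. For $n<\bar n$ we have $\log(e+T/n)\le L+\log(\bar n/n)$. Summing in (7) gives

$$\mathbb EN_a\le C\lambda\bar nL^2\le C\lambda L^3/\delta^2.$$

Since $\lambda\le3\log K$, this proves part 2.

In an exponential family, use (6) in (3) and substitute $s=\log(ey)$. With $w_n=n(n\wedge s)$,

$$\sum_{n<\bar n}\mathbb E\tau_n\le C\lambda\bar n+C\lambda\int_1^\infty\sum_{n\le Te^{1-s}}w_ne^{-c\delta\sqrt{w_n}}\,ds.$$

Since $w_{2n}\ge2w_n$, the inner sum is at most $C/\delta^2$. It is also at most $2sTe^{1-s}$. Use the first bound for $s\le L$ and the second for $s>L$. As $Te^{-L}\le\delta^{-2}$, the integral is at most $CL/\delta^2$. Thus $\mathbb EN_a\le C\lambda L/\delta^2$, which proves part 3.

**Step 4: part 1.** For $n\ge8/\delta^2$, let $B_n$ be the event that $S_j/j<\mu_\star-\delta/8$ for some $j\ge n$. For smaller $n$, let $B_n$ be the sure event. In both cases $\mathbb P(B_n)\le2e^{-n\delta^2/32}$.

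Let $n\ge8/\delta^2$. Outside $B_n$, every round counted by $\tau_n$ has the following property: $\star$ is a challenger, $N_\star\in[n,2n)$, and its empirical mean exceeds the leader's by at least $\delta/4$. This property is determined before the sub-samples are drawn. By (F1), $\star$ wins in such a round with probability at least $1-e^{-n\delta^2/8}\ge1/2$. It can do so at most $n$ times, so $\mathbb E[\tau_n\mathbf 1_{B_n^c}]\le2n$. For $n<8/\delta^2$ this inequality is trivial.

By (5), $\mathbb P(\rho_n\ge x)\le C(\lambda n/x)^{4/5}$ for all $x>0$. Let $H=T/K$. Using $u\wedge v\le u^{1/6}v^{5/6}$,

$$\mathbb E[\tau_n\wedge H]\le2n+\int_0^H\mathbb P(B_n)\wedge\mathbb P(\rho_n\ge x)\,dx\le2n+Ce^{-n\delta^2/192}(\lambda n)^{2/3}H^{1/3}.$$

Let $N(\delta)$ be the number of the first $T$ pulls that have gap at least $\delta$. By (7) and $N(\delta)\le T$,

$$N(\delta)\le K\Big(2\bar n+4Q+2\sum_{n<\bar n}(\tau_n\wedge H)\Big).$$

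Taking expectations and summing over $n$,

$$\mathbb EN(\delta)\le\frac{CK\log(eK+T\delta^2)}{\delta^2}+C\Big(\frac{K\lambda}{\delta^2}\Big)^{2/3}T^{1/3}.$$

This also holds for $\delta>\max_a\Delta_a$, where $N(\delta)=0$. With $\delta_0=\sqrt{K\lambda/T}$ we conclude that

$$\mathfrak R_T\le T\delta_0+\int_{\delta_0}^\infty\mathbb EN(\delta)\,d\delta\le CT\delta_0\le C\sqrt{KT\log K}.\qquad∎$$

### D Proof of Theorem 2

Assume $\Delta>0$. Let $a$ be the sub-optimal arm, with rewards $Y_1,Y_2,\dots$ Put $\mathcal R=\{a\}$ and $\bar n=\sigma T^{1/p}/\Delta$. We show that after round 1 the expected number of pulls of $a$ is at most $C\bar n$.

At most $\bar n$ of these pulls are made with $N_a<\bar n$. At most $\sum_{n<\bar n}(\rho_n\wedge T)$ are made with $N_\star<\bar n$. We begin with the remaining ones.

**Step 1: both counts are at least $\bar n$.** If $a$ is pulled at time $t\ge3$, one of the two compared averages deviates from the mean of its arm by at least $\Delta/2$. For the challenger, (F2) and (F3) bound the probability of this by $C\sigma^p\bar n^{1-p}\Delta^{-p}$.

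Now fix the identity of the leader, and let $\xi_i$ be its centred rewards, with partial sums $M_i$. Its count $m$ lies in $[t/3,t]$, and the sub-sample has size $j\ge\bar n$. By (F1) and (F3), given the history, the $p$-th absolute moment of the deviation of the sub-sample average is at most

$$C\Big|\frac{M_m}m\Big|^p+\frac{Cj^{1-p}}m\sum_{i\le m}|\xi_i|^p\le\frac C{t^p}\max_{i\le t}|M_i|^p+\frac{C\bar n^{1-p}}t\sum_{i\le t}|\xi_i|^p.$$

Since $t\ge\bar n$ in this case, the right side has expectation at most $C\sigma^p\bar n^{1-p}$. Apply Markov's inequality and sum over $t$ and the two possible leaders. The expected number of these pulls is at most $CT\sigma^p\bar n^{1-p}\Delta^{-p}=C\bar n$.

**Step 2: two more bounds on the path rank.** Let $\eta=256\,\sigma^pn^{1-p}\Delta^{-p}$. By (F3), for either arm, the probability that one of its first $2n$ centred partial sums exceeds $n\Delta/4$ in absolute value is at most $\eta$. Assume $\eta\le1/4$, and let $\pi$ be the path rank of the whole interval $[n,2n)$.

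If the first $2n$ centred sums of $\star$ stay at or above $-n\Delta/4$, then $\pi\ge3/4$. Lemma 3 therefore gives

$$\Psi_n(y)\le C(\eta+e^{-cy}).\tag{8}$$

We claim that also

$$\Psi_n(y)\le C(\eta^2+1/y).\tag{9}$$

For $n\le2$ this follows from (5), so let $n\ge4$. Put $z=\min_{i\le2n}X_i$ and $d=(\mu_\star-z)_+$.

We use the argument of Hoffmann-Jørgensen [13]. When the centred walk of $\star$ first falls below $-n\Delta/4$, it is still at least $-n\Delta/4-d$. To fall below $-n\Delta/2-d$, it needs a second drop of more than $n\Delta/4$. By the strong Markov property, outside an event of probability at most $\eta^2$,

$$S_j\ge j\mu_\star-n\Delta/2-d\qquad\text{for all }j\le2n.\tag{10}$$

Condition on $X$ satisfying (10). If $z>\mu_\star$, then $\pi\ge3/4$. Otherwise let $v=\nu_a((-\infty,z])$. For $i\le n$, let $E_i$ be the event that both of the following hold.

- The index $i$ is the first one with $Y_i\le z$.
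- The first $2n$ centred partial sums of $Y$, with the term $Y_i$ deleted, are at most $n\Delta/4$.

On $E_i$, for every $j\in[n,2n)$,

$$Y_1+\dots+Y_j\le z+(j-1)\mu_a+n\Delta/4\le z+(j-1)\mu_\star-n\Delta/2\le S_j,$$

where we used $j-1\ge3n/4$.

The events $E_i$ are disjoint, and $\mathbb P(E_i\mid X)\ge v(1-(i-1)v-\eta)$. Summing over the $i\le n$ with $(i-1)v\le1/4$ gives $\pi\ge\frac12(nv\wedge\frac14)$.

Unconditionally, a union bound gives $\mathbb P(nv\le2u)\le2n\beta_1(2u/n)\le4u$, where $\beta_1$ is taken with $\nu'=\nu_a$. Thus $\mathbb P(\pi\le u)\le\eta^2+8u$ for all $u\ge0$. Lemma 3 and (4) now give (9).

**Step 3: interpolation.** For all $y\ge1$ and every value of $\eta$,

$$\Psi_n(y)\le Ce^{-cy}+C\eta^{1/3}y^{-2/3}.$$

If $\eta>1/4$ or $y>\eta^{-5/2}$, this follows from the bound $\Psi_n(y)\le Cy^{-4/5}$ implied by (5). Otherwise it follows from (8) when $y\le1/\eta$, and from (9) when $1/\eta<y\le\eta^{-5/2}$.

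For $n<\bar n$ we have $\eta T/n=256(\bar n/n)^p\le256(\bar n/n)^2$. So (3) gives

$$\mathbb E[\rho_n\wedge T]\le Cn+Cn(\eta T/n)^{1/3}\le Cn^{1/3}\bar n^{2/3}.$$

The sum over the powers of two $n<\bar n$ is at most $C\bar n$. Altogether,

$$\mathfrak R_T\le\Delta(1+C\bar n)=\Delta+C\sigma T^{1/p}.\qquad∎$$
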